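# Worst-Case Error of Noise Level Estimation by Principal Component Analysis of Overlapping Image Blocks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The variance $\sigma^2$ of additive white Gaussian noise can be estimated by the smallest eigenvalue of the covariance matrix of $N$ image blocks. Pyatykh, Hesser, and Zheng bounded the error by $O(\sigma^2/\sqrt N)$ for a fixed block size and large $N$, with a proof that treats the blocks as independent. We prove a finite-sample bound for overlapping blocks at any fixed positions. It is uniform over all images whose blocks of $M$ pixels lie in a subspace of dimension $r<M$, and it needs no spectral gap. Suppose that all blocks of a rectangular $d$-dimensional image are used, and that each block side is at least 2 and at most a third of the image side. Then the worst-case mean absolute error is, up to constants depending on $d$,**
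$$\sigma^2\min\Big\{1,\ \sqrt{M\log M/N}+\min\{rM,b\}/N\Big\},$$
**where $b$ is the size of a boundary layer. For square images and square blocks, with $M\to\infty$ and $M\log M=o(N)$, this error is $(0.9715\ldots+o(1))\,\sigma^2\sqrt{M\log M/N}$, and pure noise is asymptotically the worst case. In three dimensions, the image content can increase the order of the error.**

*Index Terms*—**Additive white noise, finite-sample bounds, overlapping blocks, principal component analysis, random Hankel matrices.**

## I. INTRODUCTION

Many image processing algorithms need the noise level as an input. Pyatykh, Hesser, and Zheng [1] estimate it by principal component analysis (PCA) of image blocks. Their Theorem 1 assumes that the noise-free blocks lie in a subspace of codimension $m$. It states that each of the $m$ smallest sample eigenvalues has mean absolute error $O(\sigma^2/\sqrt N)$ as $N\to\infty$.

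This theorem has three limitations. Its proof uses variance formulas for independent observations, although neighboring blocks share most of their pixels. The sample size from which it applies depends on the fourth moments of the signal and on its smallest nonzero eigenvalue. Finally, the dependence on the block size is not determined.

The related results can be divided into three groups.

1) *Noise variance from sample eigenvalues.* Chen, Zhu, and Heng [2] showed that the smallest eigenvalue underestimates the noise level, and proposed another spectral estimator. For independent samples, there is an asymptotic theory in fixed [3] and growing [4] dimension. The recent high-probability bound in [5] also concerns independent samples, and its remainder depends on a spectral gap.

2) *Structured matrices of pure noise.* Adamczak [6] proved that a random $N\times M$ Toeplitz matrix is, after scaling, nearly an isometry when $N$ is a large multiple of $M\log M$. Sen and Virág [7] found the exact asymptotics of the top eigenvalue of a random symmetric Toeplitz matrix. Rectangular matrices are treated in [8], [9].

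3) *Hankel matrices of signal plus noise.* The perturbation results in [10], [11] allow overlapping windows. They concern the signal subspace and require it to be separated from the noise.

To our knowledge, no earlier result determines the error for overlapping blocks uniformly over the images admitted in [1]. For white Gaussian noise, we obtain:

1) a bound for every $N$, every block size, and every deterministic set of block positions, with no condition on the gap or the amplitude of the signal (Theorem 1);
2) the exact order of the worst-case error for full rectangular grids, in every dimension and for every rank, when the block sides lie between 2 and a third of the image sides (Theorem 2);
3) the exact leading constant when all block sides grow, remain small relative to the image, and the remaining terms of the bound are negligible (Theorem 3).

Section II contains the model and the upper bound. Section III shows that the bound is tight. Sections IV and V contain the discussion and the conclusion. The proofs are in the Appendix.

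## II. METHOD

### A. Idea of the Method

Consider first a 1D signal of length $N$ whose windows wrap around periodically. For a filter $v$, the sum of squared deviations of the filtered noisy signal from its mean is
$$\sum_{\xi\ne0}|\hat v(\xi)|^2\,|\hat x(\xi)+\hat n(\xi)|^2 .$$
Here $\hat v$ is the frequency response, and $\hat x,\hat n$ are the unitary Fourier transforms of the signal and the noise. Apart from conjugate symmetry, the factors $|\hat x+\hat n|^2$ are independent, and each is stochastically at least $|\hat n|^2$. Thus a periodic signal cannot make the smallest eigenvalue stochastically smaller than it is for pure noise.

This suggests that the signal can do harm only through the image boundary. With a boundary, the Fourier argument fails. We replace it by the fact that two filters commute wherever both fit inside the image. This controls the interaction of signal and noise in the interior, and leaves a cost proportional to the number of boundary positions.

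### B. Image Block Model

Let $\Lambda=\prod_{j=1}^d\{0,\dots,M_j-1\}$ be the block, with $M=\prod_j M_j\ge2$ pixels. Let $\Omega\subset\mathbb Z^d$ be a deterministic set of $N\ge2$ block positions. We observe $y=x+n$ on $\Omega+\Lambda$, where $x$ is deterministic and the pixels of $n$ are independent $\mathcal N(0,\sigma^2)$ variables.

Let $H(x)$ be the $N\times M$ matrix with entries $x(a+k)$, $a\in\Omega$, $k\in\Lambda$. With $P=I-\mathbf 1\mathbf 1^{\mathrm T}/N$, the sample covariance matrix of the blocks is
$$S_{\mathbf X}=H(x)^{\mathrm T}PH(x)/(N-1).$$
The matrices $S_{\mathbf N}$ and $S_{\mathbf Y}$ are defined in the same way from $n$ and $y$. The eigenvalues $\tilde\lambda_{\mathbf X,k}$ of $S_{\mathbf X}$ and $\tilde\lambda_{\mathbf Y,k}$ of $S_{\mathbf Y}$ are in decreasing order.

The size of the boundary layer is
$$b=\#\{a\in\mathbb Z^d:\ a+\Lambda\text{ meets both }\Omega\text{ and its complement}\}.$$
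We call $\Omega$ a *full grid* if $\Omega=\prod_j\{0,\dots,N_j-1\}$ and $2\le M_j\le N_j/2$ for all $j$. In this case $b=\prod_j(N_j+M_j-1)-\prod_j(N_j-M_j+1)$, so
$$\max_j\frac{M_j}{N_j}\le\frac bN\le2^d\max_j\frac{M_j}{N_j}.\tag{1}$$

Logarithms are natural. The letter $C$ denotes absolute constants, and $c_d,C_d$ denote positive constants that depend only on $d$.

### C. Principal Component Analysis

*Assumption 1:* $\operatorname{rank}S_{\mathbf X}\le r$, where $0\le r<M$.

The assumption of [1], that all blocks lie in a linear subspace of dimension $M-m$, implies Assumption 1 with $r=M-m$. The images in our lower bounds satisfy that original form as well.

*Theorem 1:* Let $\Omega$ be arbitrary, and put $\beta=\min\{rM,b\}$.

(a) Under Assumption 1,
$$\mathbf E\max_{k>r}|\tilde\lambda_{\mathbf Y,k}-\sigma^2|\le C\sigma^2\left(\sqrt{\frac{M\log M}N}+\frac{M\log M+\beta}N\right).\tag{2}$$

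(b) More generally, let $\operatorname{rank}S_{\mathbf X}\le r\le M$, so that $x$ may be any image. Fix $i\in\{1,\dots,M\}$ and $t\ge0$. Put $L=\log M+t+2$ and $\eta=(ML+\beta)/N$. With probability at least $1-2e^{-t}$,
$$\max_{k\ge i}|\tilde\lambda_{\mathbf Y,k}-\tilde\lambda_{\mathbf X,k}-\sigma^2|\le C\left(\sigma^2\sqrt{ML/N}+\sigma^2\eta+\sigma\sqrt{\eta\,\tilde\lambda_{\mathbf X,i}}\right).\tag{3}$$

Since $\beta\le M^2$, bound (2) is $O(\sigma^2/\sqrt N)$ for fixed $M$, uniformly in the image and for all $N\ge2$. The model with independent blocks is included: take disjoint blocks and condition on the signal. Thus Theorem 1 contains the theorem of [1].

The term $\beta/N$ is the price of the unknown signal. Its first form, $rM/N$, reflects that each of the $r$ signal components could absorb noise energy $M\sigma^2$. The main step of the proof shows that, up to order $M\sigma^2$, the total is also at most $b\sigma^2$, however large the rank is.

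### D. Check of Assumption 1

In [1], the assumption is checked by comparing $\tilde\lambda_{\mathbf Y,r+1}-\tilde\lambda_{\mathbf Y,M}$ with $T_0\sigma^2/\sqrt N$, where $T_0$ is chosen empirically. On a square full grid with square blocks, $b\le4\sqrt{MN}$. If $ML\le N$, then (3) shows that $T_0=C\sqrt{ML}$ gives a false rejection probability of at most $2e^{-t}$ for every admissible image. Here the threshold uses the true $\sigma^2$.

## III. TIGHTNESS OF THE BOUND

### A. Order of the Error

Let
$$\mathcal R=\sup_x\mathbf E|\tilde\lambda_{\mathbf Y,M}-\sigma^2|,$$
where the supremum is over all images that satisfy Assumption 1. We write $\asymp$ for equality up to factors depending only on $d$.

*Theorem 2:* For every full grid and every $0\le r<M$,
$$\mathcal R\asymp\sigma^2\min\left\{1,\ \sqrt{\frac{M\log M}N}+\frac{\min\{rM,b\}}N\right\}.\tag{4}$$

### B. Leading Constant

Let $R_F(h)=\int F(u+h)\overline{F(u)}\,du$ be the autocorrelation of $F$, and put
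$$\kappa=\sup\{\|R_F\|_2^2:\ F\in L^2[0,1],\ \|F\|_2=1\}.$$
Garsia, Rodemich, and Rumsey [12] computed $\kappa=0.686981\ldots$; see also [8, Sec. 2]. Its square root is the constant of Sen and Virág [7].

*Theorem 3:* Fix $d$, and consider a sequence of full grids and ranks $r<M$ such that
$$\min_jM_j\to\infty,\quad\max_j\frac{M_j}{N_j}\to0,\quad\frac{M\log M}N\to0,\quad\frac{\min\{rM,b\}}{\sqrt{NM\log M}}\to0.\tag{5}$$
Then
$$\mathcal R=(1+o(1))\,\sigma^2\sqrt{2\kappa^d\,M\log M/N},\tag{6}$$
and the image $x=0$ attains this value asymptotically.

## IV. DISCUSSION

For $d=2$, suppose that the ratio of $M_1/N_1$ to $M_2/N_2$ stays between two positive constants. Then $b=O(\sqrt{MN})$ by (1), and the rank disappears from (4). A single linear dependence between the pixels of a block therefore gives the same order of accuracy as an empty image. The estimator is uniformly consistent exactly when $M\log M=o(N)$. If, in addition, both block sides grow, then (5) holds for every $r<M$, and the constant in (6) is $\sqrt2\,\kappa=0.9715\ldots$.

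The extension to 3D images suggested in [1] behaves differently. Table I lists the consequences of (4). In its last two ranges, the boundary term dominates the error of pure noise.

**TABLE I.** Worst-case error for cubic full grids and cubic blocks, with $d=3$ and $M/2\le r<M$.

| Block size | Order of $\mathcal R/\sigma^2$ |
|---|---|
| $M\le(N\log N)^{1/3}$ | $\sqrt{M\log M/N}$ |
| $(N\log N)^{1/3}\le M\le N^{2/5}$ | $M^2/N$ |
| $N^{2/5}\le M\le N/\log^3N$ | $(M/N)^{1/3}$ |

The results have two main restrictions. First, the block positions are deterministic, so the data-dependent block selection in the algorithm of [1] is not covered. Second, the images that attain the boundary term have a very large amplitude relative to $\sigma$. Assumption 1 permits them, but we do not claim this lower bound for a bounded signal-to-noise ratio.

## V. CONCLUSION

We have replaced the asymptotic bound of [1] by a finite-sample bound that allows overlapping blocks and is uniform in the image. On full grids, it gives the exact order of the worst-case error in the sample size, the block shape, and the rank. Under (5), the leading constant is also determined.

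## APPENDIX
## PROOFS OF THEOREMS 1–3

By scaling, we take $\sigma=1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Vectors indexed by subsets of $\mathbb Z^d$ are extended by zero, and $*$ is convolution. We often use Young's inequality in the form $\|u*v\|\le\sqrt M\|u\|\|v\|$ for $v$ supported on $\Lambda$.

### A. Upper Bound

Lemma 1 is an instance of the Fock space approach to matrix concentration of Bandeira, Kunisky, Nizić-Nikolac, Pesenti, and Wang [13]. We claim no novelty for this method, and include a proof of the form we need.

*Lemma 1:* Let $H$ be a matrix with $M$ columns whose entries are pixels of $n$, with no pixel repeated within a column. Let $G=W^{\mathrm T}HV$, where $W,V$ are deterministic, $V$ is $M\times M$, and $\|W\|,\|V\|\le1$. Put $D=G^{\mathrm T}G-\mathbf EG^{\mathrm T}G$, and let $\nu\ge\|\mathbf EG^{\mathrm T}G\|$. For $t\ge0$ and $L=\log M+t+2$, with probability at least $1-e^{-t}$,
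$$\|D\|\le2e\sqrt{\nu ML}+4eML.\tag{7}$$
Consequently, $\mathbf E\|D\|\le C(\sqrt{\nu M\log M}+M\log M)$.

*Proof:* Write $G=\sum_sn_sA_s$. Since $\mathbf EHH^{\mathrm T}=MI$ and each pixel occurs at most $M$ times in $H$,
$$\Big\|\sum_sA_sA_s^{\mathrm T}\Big\|\le M,\qquad\Big\|\sum_sz_sA_s\Big\|_F^2\le M\|z\|^2\quad\text{for all }z.\tag{8}$$

Let $p\ge2$ be even. Let $\mathcal P_p$ be the space of $\mathbb R^M$-valued polynomials in $n$ of degree at most $p$, with norm $\|f\|_{L^2}^2=\mathbf E\|f\|^2$. Take a unit $f\in\mathcal P_p$. Its Hermite expansion gives $\sum_s\|\partial_sf\|_{L^2}^2\le p$.

The adjoint of $\partial_s$ is $\partial_s^*=n_s-\partial_s$. Hence $Gf=f_++f_-$, where $f_+=\sum_sA_s\partial_s^*f$ and $f_-=\sum_sA_s\partial_sf$. By (8), $\|f_-\|_{L^2}^2\le pM$. The relation $\partial_{s'}\partial_s^*=\delta_{ss'}+\partial_s^*\partial_{s'}$ gives
$$\|f_+\|_{L^2}^2=\sum_s\|A_sf\|_{L^2}^2+\mathbf E\sum_{s,s'}\langle A_s\partial_{s'}f,A_{s'}\partial_sf\rangle.$$
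Put $Z_{akl}=\sum_sA_s(a,k)\,\partial_sf_l$. The last term is $\mathbf E\sum_{a,k,l}Z_{akl}Z_{alk}$. By the Cauchy–Schwarz inequality and (8), its absolute value is at most $\mathbf E\sum Z_{akl}^2\le pM$.

Since $\sum_s\|A_sf\|_{L^2}^2\le\nu$, we obtain
$$|\mathbf Ef^{\mathrm T}Df|\le2pM+2\sqrt{pM(\nu+pM)}\le2\sqrt{pM\nu}+4pM=:\rho.$$
So the compression of multiplication by $D$ to $\mathcal P_p$, which is self-adjoint, has norm at most $\rho$. For each coordinate vector $e_k$, we have $D^je_k\in\mathcal P_p$ when $j\le p/2$. Therefore
$$\mathbf E\operatorname{tr}D^p=\sum_k\|D^{p/2}e_k\|_{L^2}^2\le M\rho^p.$$
Markov's inequality gives $\mathbf P(\|D\|>e\rho)\le Me^{-p}$. An even $p\in[L-2,L]$ yields (7), and integration over $t$ yields the bound in mean. ∎

The next lemma is the step that uses the block structure of the signal.

*Lemma 2:* Let $A=H(x)^{\mathrm T}PH(x)$ have rank at most $r$. For $\tau>0$, put
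$$V=(I+A/\tau)^{-1/2},\qquad W=\tau^{-1/2}PH(x)V,\qquad G=W^{\mathrm T}H(n)V.$$
Then $\|V\|,\|W\|\le1$ and $\|\mathbf EG^{\mathrm T}G\|\le\min\{rM,\ b+2M\}$.

*Proof:* Clearly $\|V\|\le1$. Since $W^{\mathrm T}W=I-V^2$, we have $\|W\|\le1$ and $\|W\|_F^2\le r$. Fix a unit vector $z$, put $v=Vz$ and $w=Wz$, and let $v_j,w_j$ be the columns of $V,W$. Since $w_j^{\mathrm T}H(n)v=\langle n,w_j*v\rangle$,
$$\mathbf E\|Gz\|^2=\sum_j\|w_j*v\|^2\le rM.$$

For the second bound, define $(u\star v)(a)=\sum_ku(a+k)v(k)$. By Parseval's identity, $\|w_j*v\|=\|w_j\star v\|$. We split the sum $\sum_a\sum_j(w_j\star v)(a)^2$ according to the position $a$.

If $a+\Lambda$ misses $\Omega$, the contribution is zero. For every $a$,
$$\sum_j(w_j\star v)(a)^2=\big\|W^{\mathrm T}[v(\cdot-a)|_\Omega]\big\|^2\le1.$$
Hence the boundary positions contribute at most $b$.

The remaining positions form the set $\Omega^\circ=\{a:a+\Lambda\subset\Omega\}$, which we may assume nonempty. Since $P$ only subtracts a constant, each of the functions $w_j\star v$ and $w\star v_j$ equals
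$$\tau^{-1/2}\sum_{k,l\in\Lambda}x(a+k+l)\,v(k)\,v_j(l)$$
on $\Omega^\circ$, up to an additive constant. Let $\chi$ be the indicator of $\Omega^\circ$, normalized to unit norm. Separating the component along $\chi$ gives
$$\sum_{a\in\Omega^\circ}(w_j\star v)(a)^2\le\|w\star v_j\|^2+\langle w_j,\chi*v\rangle^2.$$
Finally,
$$\sum_j\|w\star v_j\|^2=\sum_a\big\|V[w(a+\cdot)|_\Lambda]\big\|^2\le M\|w\|^2\le M,$$
and $\sum_j\langle w_j,\chi*v\rangle^2\le\|\chi*v\|^2\le M$. ∎

*Proof of Theorem 1:* We have
$$(N-1)S_{\mathbf Y}=A+\Phi+(N-1)S_{\mathbf N},\qquad\Phi=H(x)^{\mathrm T}PH(n)+H(n)^{\mathrm T}PH(x).$$
Let $a_k=(N-1)\tilde\lambda_{\mathbf X,k}$. Define the deterministic numbers
$$g=\sqrt{2\beta+21ML},\qquad\varepsilon=\min\{1,2g/\sqrt{a_i}\},\qquad\tau=4g^2/\varepsilon^2,$$
with $\varepsilon=1$ if $a_i=0$. Take $G$ from Lemma 2, and apply Lemma 1 with $\nu=\beta+2M$. With probability at least $1-e^{-t}$,
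$$\|G\|^2\le2\nu+(e^2+4e)ML\le g^2.$$

Since $V\Phi V=\sqrt\tau(G+G^{\mathrm T})$, on this event
$$\pm\Phi\preceq2g\sqrt\tau\,V^{-2}=\varepsilon A+(4g^2/\varepsilon)I.$$
Monotonicity of eigenvalues gives
$$\max_{k\ge i}|\lambda_k(A+\Phi)-a_k|\le\varepsilon a_i+4g^2/\varepsilon\le4g\sqrt{a_i}+4g^2.\tag{9}$$
By Weyl's inequality,
$$\big|\tilde\lambda_{\mathbf Y,k}-1-\lambda_k(A+\Phi)/(N-1)\big|\le\|S_{\mathbf N}-I\|.\tag{10}$$

For a unit vector $v$, we have $\mathbf E\|PH(n)v\|^2=N-\|\mathbf 1_\Omega*v\|^2/N\in[N-M,N]$. Lemma 1 with $W=P$ and $V=I$ therefore gives
$$\|S_{\mathbf N}-I\|\le C\big(\sqrt{ML/N}+ML/N\big)\tag{11}$$
with probability at least $1-e^{-t}$. Bounds (9)–(11) prove (3).

Under Assumption 1, take $i=r+1$, so that $a_i=0$. Integrating (9) over $t$ and using (10), we get
$$\mathbf E\max_{k>r}|\tilde\lambda_{\mathbf Y,k}-1|\le\mathbf E\|S_{\mathbf N}-I\|+C(M\log M+\beta)/N.\tag{12}$$
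Integrating (11) now gives (2). ∎

### B. Lower Bounds

From now on, $\Omega$ is a full grid. Put
$$\Delta(x)=\mathbf E\big(N-\lambda_{\min}(H(y)^{\mathrm T}H(y))\big)_+.$$

A centered Gaussian quadratic form $Z$ satisfies $\mathbf EZ^4\le15(\mathbf EZ^2)^2$. By Hölder's inequality,
$$\mathbf EZ_+=\tfrac12\mathbf E|Z|\ge\tfrac18\sqrt{\operatorname{var}Z}.\tag{13}$$
For $x=0$, the variable $(N-1)\tilde\lambda_{\mathbf Y,M}$ is at most a diagonal entry of $(N-1)S_{\mathbf N}$, which is $\chi^2_{N-1}$. So (13) gives $(N-1)\mathcal R\ge1/6$. Since $(N-1)S_{\mathbf Y}\preceq H(y)^{\mathrm T}H(y)$, every admissible $x$ satisfies
$$\Delta(x)\le1+(N-1)\mathcal R\le7N\mathcal R.\tag{14}$$

For a vector $f$, write $R_f(h)=\sum_sf(s+h)\overline{f(s)}$ and $f^\omega(s)=e^{\mathrm i\omega\cdot s}f(s)$. The next proof uses the standard method of exponential tilting with a truncated second moment.

*Lemma 3:* Let $f\in\mathbb R^\Lambda$ be a unit vector with $\|R_f\|^2\ge2^{-d}M$, and put $\Gamma=\frac12\|R_f\|^2\prod_j(N_j-M_j+1)$. For each $\delta\in(0,1)$, there is $\ell_0=\ell_0(d,\delta)\ge1$ such that
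$$\Delta(0)\ge2(1-\delta)^2\sqrt{\ell\,\Gamma}\quad\text{whenever}\quad\ell_0\le\ell\le\min\Big\{(1-\delta)\log M,\ \frac N{\ell_0M}\Big\}.$$

*Proof:* Note that $\Gamma\ge c_dMN$. For $\omega\in[0,2\pi)^d$, let $Q_\omega=\|H(n)f^\omega\|^2=n^{\mathrm T}B_\omega n$. Here
$$B_\omega(s,s')=B_0(s,s')\cos(\omega\cdot(s-s')),\qquad B_0(s,s')=\sum_{a\in\Omega}f(s-a)f(s'-a).$$
Each $Q_\omega$ is at least $\lambda_{\min}(H(n)^{\mathrm T}H(n))$. We have $0\preceq B_\omega\preceq MI$ and $\operatorname{tr}B_\omega=N$. The average $\bar B$ of $B_\omega$ over $\omega$ is diagonal with entries in $[0,1]$, so $\operatorname{tr}\bar B^2\le N$.

The entrywise square of $B_0$ is positive semidefinite. Using $2\cos^2u=1+\cos2u$, we get
$$\operatorname{tr}B_\omega^2\ge\tfrac12\operatorname{tr}B_0^2=\tfrac12\sum_{a,a'\in\Omega}R_f(a-a')^2\ge\Gamma.\tag{15}$$

*Tilting.* Put $\theta_\omega=2\sqrt{\ell/\operatorname{tr}B_\omega^2}$ and $\Theta_\omega=\theta_\omega B_\omega$. The eigenvalues $c_j$ of $\Theta_\omega$ satisfy $\sum c_j^2=4\ell$ and $0\le c_j\le\alpha:=C_d/\sqrt{\ell_0}$. We take $\ell_0$ so large that $\alpha<1$. Let $Z_\omega$ be the density of $\mathbf P_\omega=\mathcal N(0,I-\Theta_\omega)$ with respect to $\mathcal N(0,I)$. Under $\mathbf P_\omega$, with independent standard normal variables $\xi_j$,
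$$\log Z_\omega=-\tfrac12\sum_j\big(\log(1-c_j)+c_j\xi_j^2\big),\qquad\theta_\omega Q_\omega=\sum_jc_j(1-c_j)\xi_j^2.$$
Thus $\log Z_\omega$ has mean at most $\ell/(1-\alpha)$ and variance $2\ell$. The variable $\theta_\omega(N-Q_\omega)$ has mean $4\ell$ and variance at most $8\ell$. Define
$$\mathcal E_\omega=\{\log Z_\omega\le(1+\delta)\ell,\ \ \theta_\omega(N-Q_\omega)\ge4(1-\delta)\ell\}.$$
By Chebyshev's inequality, $\mathbf P_\omega(\mathcal E_\omega)\to1$ uniformly as $\ell_0\to\infty$. On $\mathcal E_\omega$,
$$Z_\omega\le M^{1-\delta^2},\qquad N-Q_\omega\ge2(1-\delta)\sqrt{\ell\,\Gamma}.\tag{16}$$

*Second moment.* Let $\bar Z$ be the average of $Z_\omega\mathbf 1_{\mathcal E_\omega}$ over $\omega$. Then $\mathbf E\bar Z\to1$ as $\ell_0\to\infty$. For a pair $\omega,\omega'$, put $\mu=\operatorname{tr}\Theta_\omega\Theta_{\omega'}$. The matrix $\Theta_\omega\Theta_{\omega'}$ has nonnegative eigenvalues. If $\mu\le1/2$, Gaussian integration gives
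$$\mathbf EZ_\omega Z_{\omega'}=\det(I-\Theta_\omega\Theta_{\omega'})^{-1/2}\le(1-\mu)^{-1/2}\le1+\mu.$$
If $\mu>1/2$, then $\mathbf E[Z_\omega\mathbf 1_{\mathcal E_\omega}Z_{\omega'}]\le M^{1-\delta^2}\le2\mu M^{1-\delta^2}$.

The average of $\mu$ over all pairs is at most $(4\ell/\Gamma)\operatorname{tr}\bar B^2\le C_d\ell/M$. Hence
$$\mathbf E\bar Z^2\le1+C_dM^{-\delta^2}\log M.$$
Since $\log M\ge\ell_0$, we have $\mathbf P(\bar Z>0)\ge(\mathbf E\bar Z)^2/\mathbf E\bar Z^2\ge1-\delta$ for large $\ell_0$. When $\bar Z>0$, (16) holds for some $\omega$. ∎

*Lemma 4:* Let $d\ge2$ and $2\le r<M$. There is an image $x$ with $\operatorname{rank}H(x)\le r$ and $\Delta(x)\ge c_d\min\{rM,b\}$.

*Proof:* Number the coordinates so that $M_1/N_1$ is the largest ratio. Identify a vector $v\in\mathbb C^\Lambda$ with the polynomial $v(z)=\sum_kv(k)z^k$. For $z\in\mathbb C^d$, put $u_z=(z^a)_{a\in\Omega}$. Let $\Pi_U$ denote the orthogonal projection onto $U$.

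*Step 1: a subspace that absorbs filtered noise.* Put $J=\lfloor M_1/2\rfloor$ and $\rho=2^{-1/J}$. Let $v_0$ be the unit vector proportional to
$$(1+z_1+\dots+z_1^{J-1})(1-2z_1^J)\prod_{j\ge2}(1+z_j+\dots+z_j^{M_j-1}).$$

Consider the frequencies $\omega=(\omega_2,\dots,\omega_d)$ with $\omega_j\in(2\pi/N_j)\mathbb Z$ and $|\omega_j|\le\pi/M_j$. Their number $K$ is odd, at least 3, and at least $\prod_{j\ge2}N_j/(2M_j)$. By (1), $KM\ge c_db$. Choose
$$q=\min\{(K-1)/2,\lfloor r/2\rfloor\}\ge\min\{K,r\}/3$$
distinct pairs $\pm\omega^{(l)}$ of nonzero frequencies, and put $\zeta_l=(\rho,e^{\mathrm i\omega^{(l)}_2},\dots,e^{\mathrm i\omega^{(l)}_d})$. The $2q$ vectors $u_{\zeta_l},\overline{u_{\zeta_l}}$ are orthogonal. Let $U_0$ be the real span of their real and imaginary parts.

For each of these vectors $u$, the ratio $\|u*v_0\|^2/\|u\|^2$ is a product over the coordinates.

- In the first coordinate, $\sum_a\rho^{2a}\le4J/3$, and the unnormalized filter has squared norm $5J$. The convolution at $s=0,\dots,J-1$ is at least $(s+1)/2$. The factor is therefore at least $J/80\ge M_1/240$.
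- In a coordinate $j\ge2$, the unnormalized convolution has modulus $|\sum_{k<M_j}e^{\mathrm i\omega_jk}|\ge2M_j/\pi$ at $N_j-M_j+1\ge N_j/2$ points. The factor is at least $M_j/5$.

Summing over the orthogonal vectors gives
$$\mathbf E\|\Pi_{U_0}H(n)v_0\|^2\ge c_d\,qM\ge c_d\min\{rM,b\}.\tag{17}$$

*Step 2: an irreducible filter near $v_0$.* Call $v\in\mathbb C^\Lambda$ *good* if it is irreducible and has degree exactly $M_j-1$ in every $z_j$. A vector fails to be good exactly when it is a product of two polynomials whose multidegrees are bounded by two nonzero vectors with sum $(M_j-1)_j$. For each such splitting, these products form a Zariski closed cone, because multiplication is a morphism of projective varieties. The polynomial
$$z_1^{M_1-1}+(z_2-1)z_2^{M_2-2}\prod_{j\ge3}z_j^{M_j-1}$$
is good by Eisenstein's criterion. Hence good vectors are dense in $\mathbb R^\Lambda$.

Choose a good real unit vector $v$ close to $v_0$. We have $v_0(\zeta_l)=0$ and $\partial_{z_1}v_0(\zeta_l)\ne0$. By the implicit function theorem, the zero set of $v$ contains a connected complex manifold $\mathcal Z_l$ of dimension $d-1\ge1$ in any prescribed neighborhood of $\zeta_l$, once $v$ is close enough to $v_0$. A polynomial that vanishes on $\mathcal Z_l$ is divisible by $v$, since $v$ is irreducible. If this polynomial belongs to $\mathbb C^\Lambda$, it is a scalar multiple of $v$.

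*Step 3: independent points.* We choose $\zeta_l'\in\mathcal Z_l$ successively so that the real linear map
$$\mathbb R^\Lambda\to\mathbb C^q,\qquad w\mapsto(w(\zeta_1'),\dots,w(\zeta_q')),\tag{18}$$
is onto. The real polynomials vanishing at the first $l-1$ points form a space of dimension at least $M-2(l-1)\ge3$, because $2q\le M-1$. This space contains $v$. Choose $w_1,w_2$ in it so that $v,w_1,w_2$ are linearly independent.

By Step 2, $w_1/w_2$ is a nonconstant meromorphic function on $\mathcal Z_l$. By the open mapping theorem, it takes a nonreal value at some $\zeta_l'$ with $w_2(\zeta_l')\ne0$. Then $w_1(\zeta_l')$ and $w_2(\zeta_l')$ span $\mathbb C$ over $\mathbb R$. This completes the induction.

*Step 4: the image.* Put $x_1(s)=\operatorname{Re}\sum_l(\zeta_l')^s$. For real $w$,
$$H(x_1)w=\operatorname{Re}\sum_lw(\zeta_l')\,u_{\zeta_l'}.$$
Thus $H(x_1)v=0$. Since (18) is onto, the range $U$ of $H(x_1)$ is the real span of the real and imaginary parts of the $u_{\zeta_l'}$. Its dimension is at most $2q\le r$.

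As $v\to v_0$ and $\zeta_l'\to\zeta_l$, we have $\Pi_U\to\Pi_{U_0}$, because the limiting spanning vectors are independent. We may therefore assume that (17) holds for $U$ and $v$, with half the constant.

For each realization of $n$, choose $w$ with $H(x_1)w=-\Pi_UH(n)v$. As $c\to\infty$,
$$H(cx_1+n)(v+w/c)\to(I-\Pi_U)H(n)v,\qquad\|v+w/c\|\to1.$$
By Fatou's lemma,
$$\liminf_{c\to\infty}\Delta(cx_1)\ge N-\mathbf E\|(I-\Pi_U)H(n)v\|^2=\mathbf E\|\Pi_UH(n)v\|^2.$$
Take $x=cx_1$ with $c$ large. ∎

*Proof of Theorem 2:* A unit vector in the kernel of $S_{\mathbf X}$ gives $\mathbf E\tilde\lambda_{\mathbf Y,M}\le N/(N-1)$, so $\mathcal R\le3$. Together with (2), this proves the upper bound.

For the lower bound, let $f$ be the constant unit vector. Then $\|R_f\|^2=\prod_j(2M_j^2+1)/(3M_j)\ge(2/3)^dM$. Put $\delta=1/2$ and $\ell=\min\{\frac12\log M,N/(\ell_0M)\}$. If $\ell\ge\ell_0$, apply Lemma 3. If $\ell<\ell_0$, apply (13) to $N-Q_0$ and use (15). In both cases,
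$$\Delta(0)\ge c_d\sqrt{\ell MN}\ge c_dN\min\big\{1,\sqrt{M\log M/N}\big\}.$$

By (14), this gives the first term of (4). Lemma 4 gives the second term when $d\ge2$ and $r\ge2$. In the remaining cases, $\min\{rM,b\}\le2M\le N$, so the first term suffices. ∎

### C. Leading Constant

We need two facts about $\kappa$.

First, the supremum of $\|R_F\|_2^2$ over unit $F\in L^2([0,1]^d)$ is $\kappa^d$. Product functions give the lower bound. For the upper bound, use $\|R_F\|_2^2=\|\hat F\|_4^4$, and let $\check F(u,\xi)$ be the Fourier transform in all variables except the first. The one-dimensional bound, Minkowski's inequality, and induction give
$$\|\hat F\|_4^4\le\kappa\int\Big(\int|\check F|^2du\Big)^2d\xi\le\kappa\Big(\int\|\check F(u,\cdot)\|_4^2\,du\Big)^2\le\kappa^d.$$

Second, associate with $f\in\mathbb C^\Lambda$ the step function $F_f(u)=\sqrt M\,f((\lfloor M_ju_j\rfloor)_j)$ on $[0,1)^d$. Then $R_f(h)=R_{F_f}((h_j/M_j)_j)$. Suppose that $\min_jM_j\to\infty$ and $F_f\to F$ in $L^2$. Then $R_{F_f}$ converges uniformly to the continuous function $R_F$, and Riemann sums give
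$$\|R_f\|^2/M\to\|R_F\|_2^2.\tag{19}$$

The next lemma is a multidimensional sample covariance analog of the upper bound in [7]. The ideas of a circulant embedding and of localization in frequency come from that work. We carry out the localization by an averaging identity.

*Lemma 5:* Under the first three conditions in (5),
$$\mathbf E\|S_{\mathbf N}-I\|\le(1+o(1))\sqrt{2\kappa^dM\log M/N}.$$

*Proof:* *Step 1: periodization.* Regard the image as a torus with $\bar N=\prod_j(N_j+M_j-1)=(1+o(1))N$ pixels. Put
$$\gamma(h)=\sum_sn(s)n(s+h)-\bar N\delta_{h,0},\qquad T=(\gamma(k-k'))_{k,k'\in\Lambda}.$$
The difference between $T$ and $H(n)^{\mathrm T}H(n)-NI$ is the Gram matrix of the $\bar N-N$ wrapped blocks minus its mean. Lemma 1 applies to it with $\nu=\bar N-N$. Also, $\mathbf E\|H(n)^{\mathrm T}\mathbf 1\|^2/N=M$. Hence
$$(N-1)\,\mathbf E\|S_{\mathbf N}-I\|\le\mathbf E\|T\|+o\big(\sqrt{NM\log M}\big).\tag{20}$$

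*Step 2: localization.* Fix an integer $K>8d$. Put $m_j=\lceil M_j/K^2\rceil$ and $M_j'=(K^2+K)m_j$. The box $\Lambda'=\prod_j\{0,\dots,M_j'-1\}$ has $M'=(1+1/K)^d(1+o(1))M$ pixels. Divide it into cells with sides $m_j$, and let $\mathcal F$ be the space of complex vectors that are constant on each cell.

After rescaling to $[0,1)^d$, $\mathcal F$ is a fixed finite-dimensional space. Let $\mathcal F_0$ be a fixed finite $1/K$-net of its unit sphere. Let $\Xi$ be the set of $2^dM'$ frequencies with $\omega_j\in(\pi/M_j')\{0,\dots,2M_j'-1\}$. Define
$$T'=(\gamma(s-s'))_{s,s'\in\Lambda'},\qquad Q(f,\omega)=(f^\omega)^*T'f^\omega,\qquad Q^*=\max_{\mathcal F_0\times\Xi}|Q|.$$
The usual net argument gives $|Q(f,\omega)|\le(1-2/K)^{-1}Q^*\|f\|^2$ on $\mathcal F\times\Xi$.

For $k\in\Lambda$, let $\phi_k\in\mathcal F$ be the normalized indicator of the box with sides $Km_j$ whose lowest corner is that of the cell containing $k$. Put $\psi_k=\phi_k(k+\cdot)$. Then $\langle\psi_k,\psi_0\rangle\ge(1-1/K)^d$, so $\|\psi_k-\psi_0\|^2\le2d/K$.

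For a real unit vector $v$, put $f_\omega=\sum_kv(k)e^{-\mathrm i\omega\cdot k}\phi_k\in\mathcal F$. The average of $e^{\mathrm i\omega\cdot h}$ over $\Xi$ vanishes when $h\ne0$ and all $|h_j|<2M_j'$. Therefore the average of $\|f_\omega\|^2$ is 1, and the average of $Q(f_\omega,\omega)$ is
$$\sum_{k,k'}v(k)v(k')\gamma(k-k')\langle\psi_k,\psi_{k'}\rangle=\langle\Psi,(T\otimes I)\Psi\rangle,\qquad\Psi=\sum_kv(k)\,e_k\otimes\psi_k.$$
The unit vector $\Psi$ is within $\sqrt{2d/K}$ of $v\otimes\psi_0$. So this average differs from $v^{\mathrm T}Tv$ by at most $\sqrt{8d/K}\,\|T\|$. Maximizing over $v$ gives
$$\big(1-\sqrt{8d/K}\big)(1-2/K)\,\|T\|\le Q^*.\tag{21}$$

*Step 3: the finite maximum.* For $f\in\mathcal F_0$, we have $Q(f,\omega)=n^{\mathrm T}Bn-\operatorname{tr}B$, where $B$ is circulant with kernel $\operatorname{Re}(R_f(h)e^{\mathrm i\omega\cdot h})$ and $\|B\|\le M'$. Eventually each side of the torus is at least $2M_j'$. Then
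$$\operatorname{tr}B^2=\frac{\bar N}2\big(\|R_f\|^2+\zeta_f(\omega)\big),\qquad\zeta_f(\omega)=\sum_hR_f(h)^2e^{2\mathrm i\omega\cdot h}.$$

Since $R_f^2$ is positive definite, $0\le\zeta_f\le\|R_f\|^2\le M'$. The average of $\zeta_f$ over $\Xi$ is 1. Thus, for each $f$, at most $2^dK$ frequencies have $\zeta_f(\omega)>M'/K$. Each such pair has $\mathbf E|Q|\le\sqrt{2\bar NM'}$. For fixed $K$, these pairs contribute $O(\sqrt{NM})$ to $\mathbf EQ^*$.

For the other pairs, (19) applied to $\Lambda'$ gives
$$\operatorname{tr}B^2\le\Gamma':=\tfrac12\bar NM'(\kappa^d+1/K+o(1)).$$
Diagonalizing $B$ gives the standard bound $\log\mathbf Ee^{\pm\theta Q}\le\theta^2\Gamma'/(1-2\theta M')$ for $0<\theta<1/(2M')$. Put $\ell=\log(2|\mathcal F_0||\Xi|)=\log M+O(1)$. By Jensen's inequality, the expected maximum of $|Q|$ over these pairs is at most
$$\inf_\theta\Big(\frac\ell\theta+\frac{\theta\,\Gamma'}{1-2\theta M'}\Big)=2\sqrt{\Gamma'\ell}+2M'\ell.$$
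Consequently,
$$\limsup\frac{\mathbf EQ^*}{\sqrt{2NM\log M}}\le\sqrt{(1+1/K)^d(\kappa^d+1/K)}.$$
Combine this with (20) and (21), and let $K\to\infty$. ∎

*Proof of Theorem 3:* The upper bound follows from (12), Lemma 5, and (5).

For the lower bound, take a unit $F\in L^2([0,1]^d)$ with $\|R_F\|_2^2$ close to $\kappa^d$. We may assume $F\ge0$, since $|R_F|\le R_{|F|}$. Let $f\in\mathbb R^\Lambda$ be the normalized vector of cell averages of $F$. By (19), Lemma 3 eventually applies with
$$\Gamma=\tfrac12(\|R_F\|_2^2+o(1))MN,\qquad\ell=(1-\delta)\log M.$$
For $x=0$, the argument for (14) gives
$$\mathbf E|\tilde\lambda_{\mathbf Y,M}-1|\ge\frac{\Delta(0)-1}{N-1}\ge\big((1-\delta)^{5/2}-o(1)\big)\sqrt{2\|R_F\|_2^2\,M\log M/N}.$$
Let $\delta\to0$ and $\|R_F\|_2^2\to\kappa^d$. ∎
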